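# Minimax-Optimal Byzantine-Robust Distributed Sparse Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $s$-sparse linear regression in dimension $d$ when $N=mn$ observations are stored on $m$ machines, an unknown fraction $\alpha$ of which is Byzantine. For noise with $q>2$ finite moments, we show that the minimax $\ell_2$ error has exact order
$$\sqrt{s\log(ed/s)/N}+\alpha/\sqrt n+(\alpha/n)^{1-1/q}.$$
The cost of Byzantine machines therefore depends on neither $s$ nor $d$, whereas the known bounds for coordinate-wise aggregation grow at least like $\sqrt s$. The rate is attained in $O(\log N)$ rounds of exchanging pseudo-Huber gradients, by correcting the median with the phase of an empirical characteristic function. The optimal rule takes time exponential in $s$, and a nearly linear-time version loses a factor $\sqrt s$ in the Byzantine terms. The method also applies to sparse SVM.

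## 1 Introduction

In distributed learning, a server fits a model from summaries sent by many machines. Some machines may be Byzantine, meaning that their messages are arbitrary. Yin et al. (2018) analyzed the coordinate-wise median and trimmed mean in this setting. They also showed that an error of order $\alpha/\sqrt n$ is unavoidable when a fraction $\alpha$ of the machines is Byzantine and each machine holds $n$ observations.

Heavy-tailed noise is a second source of unreliable messages. It is usually treated with a Huber-type loss whose parameter balances bias against robustness (Sun et al., 2020).

Wang et al. (2026a) addressed both issues for sparse models. They build on the surrogate loss method (Jordan et al., 2019; Fan et al., 2023) and its robust versions (Zhou et al., 2023; Tu et al., 2023). Their two main theorems bound the limiting $\ell_2$ error of pseudo-Huber regression by
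$$\sqrt{\frac{s\log d}{N}}+\alpha\sqrt{\frac{s\log d}{n}}\qquad\text{and}\qquad\sqrt{\frac{s\log d}{N}}+\alpha\sqrt{\frac sn}+\frac{\sqrt s}{n}.\tag{1}$$
The first bound is for the trimmed mean. It needs $\alpha$ to be known, and its recursion contracts when $n\gtrsim s^2\log^2d$. The second is for the median, and its last term remains even when $\alpha=0$. A later extension to softmax regression has a Byzantine term of the same form as the first (Wang et al., 2026b). Other recent work treats composite quantile regression (Wu and Shi, 2026) and missing covariates (Wu et al., 2026).

Sharper results are known without sparsity. For gradients with bounded covariance, Zhu et al. (2023) obtain $\sqrt{d/N}+\sqrt{\alpha/n}$ up to a logarithm. Aliakbarpour et al. (2026) study mean estimation under the same moment condition. Closest to our rate is the work of Ng et al. (2026) on a univariate mean with $q$ moments. They found the contamination cost $\alpha/\sqrt n+(\alpha/n)^{1-1/q}$, with upper and lower bounds that agree up to polylogarithmic factors.

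We prove that this univariate cost is the whole cost in high-dimensional sparse regression, with no logarithmic loss. The minimax rate is
$$\sqrt{\frac{s\log(ed/s)}{N}}+B_q,\qquad B_q:=\frac{\alpha}{\sqrt n}+\Big(\frac\alpha n\Big)^{1-1/q}.\tag{2}$$
In the setting of (1), with $m$ at most polynomial in $n$, our bound becomes $\sqrt{s\log(ed/s)/N}+\alpha/\sqrt n$. The machines send the same messages as before. The procedure needs only $N\gtrsim s\log(ed/s)$ and $n$ larger than a constant. It does not use the value of $\alpha$, which answers a question raised by Wang et al. (2026a).

Several ingredients come from earlier work.

- Empirical characteristic functions were used for robust location estimation by Bahmani (2021) and Kotekal and Gao (2024).
- Minsker (2018) proved uniform bounds for smooth aggregates of block means.
- Fitting a vector to directional estimates follows Lugosi and Mendelson (2019).
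- Adaptation to $\alpha$ is a variant of Lepski's method, as in Jain et al. (2022).
- Hard thresholding with robust gradients follows Jain et al. (2014) and Liu et al. (2020).

Our addition is to apply Richardson extrapolation to the *phase* of the characteristic function of the local averages. The phase is linear in the odd cumulants and does not involve the variance. A fixed linear combination of phases thus removes the effect of asymmetry to any prescribed order, while the influence of each machine stays bounded at its natural scale $n^{-1/2}$.

Section 2 describes the model. Section 3 contains the algorithm and the theorems, and Section 4 discusses what remains open. All proofs are in the appendix.

### Notations

We write $[n]=\{1,\dots,n\}$ and let $\|z\|_0$ count the nonzero entries of $z\in\mathbb R^d$. The operator $H_j$ keeps $j$ entries of largest absolute value and sets the others to zero. We put $\|z\|_{(j)}=\|H_j(z)\|_2$, which is a norm. For a random variable $W$, $\|W\|_{L_p}=(\mathbb E|W|^p)^{1/p}$. The principal argument of a complex number is $\operatorname{Arg}$, with $\operatorname{Arg}0=0$. The median of $m$ numbers is the $\lceil m/2\rceil$-th smallest. Positive constants $c,C,C_0,C_1,\dots$ depend only on the parameters $q,\tau,K,K'$ introduced below.

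## 2 Problem Background

We observe $N=mn$ independent copies of $(y,x)\in\mathbb R\times\mathbb R^d$, where
$$y=\langle x,\theta^\star\rangle+\varepsilon .$$
The noise may be asymmetric and may depend on $x$. Machine $k\in[m]$ holds $n$ of the observations, and $\widehat L_k$ is its average loss. The population gradient is $g(\theta)=\mathbb E\nabla\widehat L_k(\theta)$.

In each round, an adversary replaces at most $\alpha m$ messages by arbitrary vectors. The affected machines and the replacements may depend on all the data. We assume $\alpha\le 1/2-\tau$ for a fixed $\tau\in(0,1/2)$. The server knows $\tau$ but not $\alpha$.

## 3 Main Results

We first define a scalar aggregation rule. Fix $q>2$ and put $Q=\lceil(q-1)/2\rceil$. Let $\beta_1,\dots,\beta_Q$ solve the nonsingular Vandermonde system
$$\sum_{l=1}^Q\beta_l\,(l/Q)^{2j-1}=\mathbf 1_{\{j=1\}},\qquad j\in[Q].\tag{3}$$
For $q\le3$ this is simply $Q=1$ and $\beta_1=1$.

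Take numbers $z_1,\dots,z_m$ with median $M$, and two scales $\nu,\omega>0$. For $0\le j\le J:=\lceil\log_2m\rceil$, set
$$h_j=\frac{2^{-j}\tau}{4(\nu/\sqrt n+\omega)},\qquad \widetilde\mu_j=M+\frac1{h_j}\sum_{l=1}^Q\beta_l\operatorname{Arg}\Big(\frac1m\sum_{k=1}^me^{\mathrm i(l/Q)h_j(z_k-M)}\Big).\tag{4}$$
Let $b_j=C_q\nu(h_j\nu/n)^{q-1}$, with $C_q$ from Lemma 1. Start at $\mu_0=\widetilde\mu_0$, and let $\mu_{j+1}$ be the point of $[\mu_j-b_j,\mu_j+b_j]$ nearest to $\widetilde\mu_{j+1}$. The *phase-corrected median* is $\operatorname{pmed}_{\nu,\omega}\{z_k\}=\mu_J$.

To aggregate vectors, fix $r\in[s]$. Let $\mathcal V_r$ be a set of at most $(5ed/r)^r$ unit vectors, each $r$-sparse, such that
$$\|z\|_{(r)}\le2\max_{v\in\mathcal V_r}|\langle z,v\rangle|\qquad\text{for all }z.\tag{5}$$
A union of $1/2$-nets of the unit spheres of the $r$-dimensional coordinate subspaces has this property. For $r=1$ we take the coordinate vectors.

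> **Algorithm 1.** Distributed sparse learning with phase-corrected medians
>
> **Input:** $\widehat\theta_0$, integers $T,r,\bar s$, step size $\eta$, scales $(\nu_t,\omega_t)$, and an integer $I$ for Option II.
>
> **For** $t=0,\dots,T-1$:
>
> 1. Machine $k$ sends $\widehat g^{(k)}_t$, which equals $\nabla\widehat L_k(\widehat\theta_t)$ unless it is corrupted.
> 2. The server solves the linear program
> $$\widehat g_t\in\operatorname*{argmin}_{z\in\mathbb R^d}\ \max_{v\in\mathcal V_r}\big|\langle z,v\rangle-\operatorname{pmed}_{\nu_t,\omega_t}\{\langle\widehat g_t^{(k)},v\rangle\}\big|.$$
> 3. *Option I.* Set $\widehat\theta_{t+1}=H_{\bar s}(\widehat\theta_t-\eta\widehat g_t)$.
>
>    *Option II* (the server is machine 1). Set $\widehat\theta_{t+1}=\vartheta_I$, where $\vartheta_0=\widehat\theta_t$ and
> $$\vartheta_{i+1}=H_{\bar s}\big(\vartheta_i-\eta[\nabla\widehat L_1(\vartheta_i)-\nabla\widehat L_1(\widehat\theta_t)+\widehat g_t]\big).$$
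> 4. The server broadcasts $\widehat\theta_{t+1}$.
>
> **Output:** $\widehat\theta_T$.

Each round communicates $O(md)$ numbers. Step 2 costs $O(md\log(em))$ operations for $r=1$. In general its size is polynomial in $m$ and $(5ed/r)^r$. Option I needs no data at the server, while Option II descends on the surrogate loss.

### 3.1 Pseudo-Huber Regression

We apply the loss $\ell_a(u)=a^{-2}(\sqrt{1+a^2u^2}-1)$ to the residuals. Its derivative is $\psi_a(u)=u/\sqrt{1+a^2u^2}$. Given $\delta\in(0,1)$, define for $j\in\{r,s\}$
$$\Lambda_j=j\log\frac{ed}{j}+\log\frac{T\log(em)}{\delta},\qquad\zeta_j=\sqrt{\frac{\Lambda_j}{N}}.$$

**Assumption A.**

- **(A1)** $\|\theta^\star\|_0\le s$, where $s\in[d]$.
- **(A2)** $\|\widehat\theta_0\|_0\le s$ and $\|\widehat\theta_0-\theta^\star\|_2\le R$ for a known $R\le1/a$.
- **(A3)** For some $K\ge1$, all unit vectors $v$ and all $p\ge1$, we have $\|\langle x,v\rangle\|_{L_p}\le K\sqrt p$ and $\mathbb E\langle x,v\rangle^2\ge K^{-2}$.
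- **(A4)** One of the following holds.
  - **(a)** *Fixed loss.* $\mathbb E[\psi_a(\varepsilon)x]=0$. Here $q>2$ is arbitrary, $\sigma:=K\sqrt q/a$, and $K'$ is any number with $\mathbb P(a|\varepsilon|>K')\le1/(128K^8)$.
  - **(b)** *Tuned loss.* $\mathbb E[\varepsilon x]=0$, $\|\varepsilon\|_{L_2}\le\sigma$, and $\|\varepsilon\langle x,v\rangle\|_{L_q}\le\sigma$ for all unit $v$. Here we take $a=\zeta_r/\sigma$.

**Remark 1.** The proofs of (1) hold $a$ fixed and implicitly use $g(\theta^\star)=0$, which is case (a). This case needs no moments of $\varepsilon$ and includes Cauchy noise. Case (b) covers the conditional mean under asymmetric noise. If $\mathbb E[\varepsilon\mid x]=0$, it holds when $\mathbb E[|\varepsilon|^q\mid x]$ is bounded. By Hölder's inequality it also holds when $\varepsilon$ has a finite moment of order greater than $q$.

The initial estimator may depend on the data. Any estimator can be made $s$-sparse by applying $H_s$, which at most doubles its error. In case (b), we may start from $0$ whenever $\|\theta^\star\|_2\le\sigma\sqrt{N/\Lambda_r}$.

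With $\kappa\in(0,1/2]$ from Lemma 3 and a suitable constant $C_0$, we use the parameters
$$\begin{gathered}\eta=\frac1{2K^2},\qquad\bar s=\min\{d,\lceil(1+\kappa^{-2})s\rceil\},\qquad R_t=\rho^tR,\\ \nu_t=C_0(\sigma+R_t),\qquad\omega_t=C_0(\sigma\zeta_r+R_t\zeta_s),\end{gathered}\tag{6}$$
where $\rho$ is specified in each theorem. None of them involves $\alpha$.

**Theorem 1.** *Let Assumption A hold, and suppose that $\sqrt{s/r}\,(\zeta_s+B_q)\le c$. Run Option I with (6) and $\rho=1-\kappa/2$. With probability at least $1-\delta$,*
$$\|\widehat\theta_T-\theta^\star\|_2\le C\sigma\sqrt{\frac sr}\left\{\sqrt{\frac{\Lambda_r}{N}}+\frac{\alpha}{\sqrt n}+\Big(\frac\alpha n\Big)^{1-1/q}\right\}+\rho^TR,\tag{7}$$
*and $\|\widehat\theta_T-\theta^\star\|_1$ is at most $C\sqrt s$ times the right-hand side.*

**Theorem 2.** *Let Assumption A hold, and suppose that $\bar\chi:=\sqrt{\Lambda_s/n}+\sqrt{s/r}\,\zeta_s\le c$. Run Option II with (6), $I=\lceil\kappa^{-1}\log(en)\rceil$ and $\rho=C\bar\chi$ for a suitable constant $C$. Then the conclusions of Theorem 1 hold with this value of $\rho$.*

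**Remark 2.** To compare with (1), take case (a) with $a$ constant and $T\log(em)/\delta\le d^{O(1)}$. The weighted arithmetic–geometric mean inequality gives
$$(\alpha/n)^{1-1/q}\le\alpha/\sqrt n+n^{-(q-1)/2}.$$

- With $r=s$ and $q=3$, the limiting error is $O(\sqrt{s\log d/N}+\alpha/\sqrt n+1/n)$ for every $m$. Both extra terms of the median bound in (1) are divided by $\sqrt s$.
- If $m\le n^{q-2}$ for some fixed $q$, then $n^{-(q-1)/2}\le N^{-1/2}$. With $r=s$, the limiting error is then $O(\sqrt{s\log d/N}+\alpha/\sqrt n)$.
- In the same range of $m$, the fast rule $r=1$ gives $O(\sqrt{s\log d/N}+\alpha\sqrt{s/n})$ once $n\gtrsim s$ and $N\gtrsim s^2\log d$. This removes the factor $\sqrt{\log d}$ from the Byzantine term of the first bound in (1), and the term $\sqrt s/n$ from the second.

For $r=s$, the contraction factor in Theorem 2 is $O(\sqrt{s\log d/n})$. This is the order stated for the median by Wang et al. (2026a).

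The next theorem shows that all three terms of (7) are needed when $r=s$. Fix any law of $x$ satisfying (A3). Let $\mathcal P$ be the class of models with
$$\|\theta^\star\|_0\le s,\qquad\|\theta^\star\|_2\le\sigma,\qquad\mathbb E[\varepsilon\mid x]=0,\qquad\mathbb E[|\varepsilon|^q\mid x]\le\sigma^q.$$

**Theorem 3.** *Let $N\ge s\log(ed/s)$. For every protocol with output $\widehat\theta$, there are a model in $\mathcal P$ and an attack such that, with probability at least $1/4$,*
$$\|\widehat\theta-\theta^\star\|_2\ge c\sigma\left\{\sqrt{\frac{s\log(ed/s)}N}+\frac\alpha{\sqrt n}+\Big(\frac\alpha n\Big)^{1-1/q}\right\}.$$
*This holds even if communication is unlimited, $\alpha$ is known, machine 1 is known to be honest, and the Byzantine machines are chosen independently of the data.*

**Remark 3.** Suppose that $N\ge Cs\log(ed/s)$, $n\ge C$ and $d\ge\log(eN)$. Models in $\mathcal P$ satisfy (A4b) with $K\sqrt q\,\sigma$ in place of $\sigma$. Apply Theorem 1 with
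$$r=s,\qquad\widehat\theta_0=0,\qquad R=\sigma,\qquad T=\lceil\kappa^{-1}\log(eN)\rceil,\qquad\delta=\tfrac18(ed/s)^{-s}.$$
Then $\Lambda_s\le Cs\log(ed/s)$ and $\rho^TR\le\sigma/\sqrt N$. The upper and lower bounds agree up to a constant, so the minimax rate is $\sigma$ times (2).

### 3.2 Support Vector Machine

Now let $y\in\{-1,1\}$, and let $\widehat L_k$ be the local average of the hinge loss $(1-y\langle x,\theta\rangle)_+$. An honest machine sends the average of the subgradients $-yx\mathbf 1_{\{y\langle x,\theta\rangle<1\}}$, whose mean is $g(\theta)$.

**Assumption B.**

- **(B1)** $\|\widehat\theta_0\|_0\le s$ and $\|\widehat\theta_0-\theta^\star\|_2\le R$.
- **(B2)** The population hinge risk is minimized at $\theta^\star$. On the ball $\|\theta-\theta^\star\|_2\le2R$ it is twice continuously differentiable, with Hessian eigenvalues in $[K^{-2},2K^2]$.

**Theorem 4.** *Let (A1), (A3) and Assumption B hold. Fix $q>2$ and suppose that $\zeta_s+B_q\le c\min\{1,R\}$. Run Option I with $r=s$, $\nu_t=C_0$, $\omega_t=C_0\zeta_s$, and with $\eta,\bar s$ as in (6) for $\kappa=1/(4K^4)$. With probability at least $1-\delta$,*
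$$\|\widehat\theta_T-\theta^\star\|_2\le C(\zeta_s+B_q)+(1-\kappa)^TR.$$

**Remark 4.** The one-round SVM bound of Wang et al. (2026a) contains the terms $\alpha\sqrt{s\log d/n}$ and $s^{3/2}\log d/n^{3/4}$. Theorem 4 replaces them by $B_q$. It uses several rounds, however, and (B2) is stronger than their restricted eigenvalue condition at $\theta^\star$.

## 4 Discussion

Byzantine machines cost no more in sparse regression than in estimating a single mean. Averaged gradients suffice to attain the optimal rate, and the Byzantine fraction need not be known.

The main limitation is computational, since the optimal choice $r=s$ examines up to $(5ed/s)^s$ directions. We do not obtain (2) in polynomial time. For robust sparse mean estimation, efficient methods use about $s^2\log d$ samples (Balakrishnan et al., 2017), and statistical query lower bounds suggest that this quadratic dependence is necessary (Diakonikolas et al., 2017). We do not claim that the factor $\sqrt{s/r}$ is the best trade-off between time and accuracy.

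For a fixed loss, the last term of $B_q$ need not be negligible when $m$ exceeds every power of $n$ and $\alpha$ is very small. In that regime the trimmed-mean bound in (1) can be smaller than ours. The tuning also requires upper bounds on $s$, $\sigma$ and the distributional constants. We have not studied the method numerically.

## Appendix

**Organization of the Appendix.** Section A fixes notation and states the standard inequalities that we use. Section B contains the proofs.

## A Definitions and Additional Notation

Put
$$d_t=\|\widehat\theta_t-\theta^\star\|_2,\qquad\Theta(D)=\{\theta:\|\theta\|_0\le\bar s,\ \|\theta-\theta^\star\|_2\le D\},$$
$$\mathcal E=\sqrt{s/r}\,(\zeta_r+B_q),\qquad\chi=\sqrt{s/r}\,(\zeta_s+B_q).$$
We have $N^{-1/2}\le\zeta_r\le\zeta_s$ and $B_q\le2/\sqrt n$. Since $\Lambda_s\ge s$, it follows that $\mathcal E\le\chi\le2\bar\chi$. In all upper bounds we may assume $\zeta_s\le1$. For $j\le j'$, we have $\|z\|_{(j')}\le\sqrt{j'/j}\,\|z\|_{(j)}$.

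In the following facts, $p\ge2$.

**(F1)** If $W_1,\dots,W_{n'}$ are independent copies of $W$, and $\mathbb E|W|^j\le j!\,V^2U^{j-2}/2$ for all integers $j\ge2$, then
$$\Big\|\frac1{n'}\sum_iW_i-\mathbb EW\Big\|_{L_p}\le C\Big(V\sqrt{\frac p{n'}}+\frac{Up}{n'}\Big).$$
This is the integrated form of Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10).

**(F2)** If $Z_1(\cdot),\dots,Z_m(\cdot)$ are independent centered processes, and $f$ is 1-Lipschitz with $f(0)=0$, then
$$\Big\|\sup_\theta\Big|\sum_k\big[f(Z_k(\theta))-\mathbb Ef(Z_k(\theta))\big]\Big|\Big\|_{L_p}\le8\Big\|\sup_\theta\Big|\sum_kZ_k(\theta)\Big|\Big\|_{L_p}.$$
Symmetrization, contraction and desymmetrization each contribute a factor 2 (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12).

**(F3)** Markov's inequality gives $\mathbb P(|W|>e\|W\|_{L_p})\le e^{-p}$. For at most $e^u$ random variables, $\|\max_i|W_i|\|_{L_p}\le e\max_i\|W_i\|_{L_{p+u}}$.

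Finally, $\mathcal F_{\nu,\omega}$ is the family of functions
$$z\mapsto\min\{|z|,1/h_0\},\qquad z\mapsto\frac{\sin uz}{u},\qquad z\mapsto\frac{\cos uz-1}{u},$$
where $u=lh_j/Q$, $l\in[Q]$ and $0\le j\le J$. It has at most $C\log(em)$ members. Each is 1-Lipschitz and vanishes at $0$.

## B Proofs of Main Results

**Proof Roadmap.** Proposition 1 bounds the error after one thresholding step. Proposition 2 is a deterministic bound for the scalar rule. Proposition 3 verifies its hypothesis uniformly in $\theta$, so that the iterates may depend on the data and on the attack. Theorems 1 and 2 then follow by induction. Theorem 3 is proved separately, and Theorem 4 changes only the empirical process bound.

### B.1 Proof for Pseudo-Huber Regression

**Proposition 1.** *Under Assumption A, if $\|\theta-\theta^\star\|_2\le2/a$, then for every $G\in\mathbb R^d$,*
$$\|H_{\bar s}(\theta-\eta G)-\theta^\star\|_2\le(1-\kappa)\|\theta-\theta^\star\|_2+C\big(\|G-g(\theta)\|_{(s)}+\|g(\theta^\star)\|_2\big).$$

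**Proposition 2.** *Let $Z$ be the average of $n$ independent copies of a centered variable $\xi$ with $\|\xi\|_{L_q}\le\nu$. Let $w\le\nu/\sqrt n+\omega$, and let the numbers $e_1,\dots,e_m$ satisfy*
$$\Big|\frac1m\sum_kf(e_k)-\mathbb Ef(Z)\Big|\le w\qquad\text{for all }f\in\mathcal F_{\nu,\omega}.\tag{8}$$
*If $z_k=\mu+e_k$ for all but at most $\alpha m$ indices, then*
$$|\operatorname{pmed}_{\nu,\omega}\{z_k\}-\mu|\le C\big(w+\omega+\nu/\sqrt N+\nu B_q\big).$$

**Proposition 3.** *Under Assumption A, there is a constant $C_1$ with the following property. Let $D_t,\nu_t,\omega_t$ be deterministic, with*
$$\nu_t\ge C_1(\sigma+D_t),\qquad w_t:=C_1(\sigma\zeta_r+D_t\zeta_s)\le\nu_t/\sqrt n+\omega_t.\tag{9}$$
*With probability at least $1-\delta/2$, for every $t<T$ such that $\widehat\theta_t\in\Theta(D_t)$,*
$$\|\widehat g_t-g(\widehat\theta_t)\|_{(r)}\le C\big(w_t+\omega_t+\nu_t/\sqrt N+\nu_tB_q\big).$$

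**Proof of Proposition 1.** Put $z=\theta-\eta G$. Let $S$ be the support of $\theta^\star$, let $\widehat S$ be the set of $\bar s$ retained indices, and let $S'=S\cup\widehat S$. Then
$$H_{\bar s}(z)-\theta^\star=(z-\theta^\star)_{S'}-z_{S\setminus\widehat S}.$$
The last term vanishes if $\bar s=d$. Otherwise $|\widehat S\setminus S|\ge s/\kappa^2$. No discarded entry exceeds a retained one in absolute value, so
$$\|z_{S\setminus\widehat S}\|_2\le\kappa\|z_{\widehat S\setminus S}\|_2\le\kappa\|(z-\theta^\star)_{S'}\|_2.$$
Hence $\|H_{\bar s}(z)-\theta^\star\|_2\le(1+\kappa)\|(z-\theta^\star)_{S'}\|_2$. Now write
$$z-\theta^\star=\big[\theta-\theta^\star-\eta(g(\theta)-g(\theta^\star))\big]-\eta(G-g(\theta))-\eta g(\theta^\star).$$
By Lemma 3 and integration along the segment from $\theta^\star$ to $\theta$, the bracket has norm at most $(1-2\kappa)\|\theta-\theta^\star\|_2$. The claim follows from $|S'|\le Cs$ and $(1+\kappa)(1-2\kappa)\le1-\kappa$. ∎

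**Proof of Proposition 2.** Since $\mathbb E|Z|\le\nu/\sqrt n$, both $h_0\mathbb E|Z|$ and $h_0w$ are at most $\tau/4$.

**Step 1.** Apply (8) to $\min\{|z|,1/h_0\}$. The fraction of indices with $|e_k|\ge1/h_0$ is at most $h_0(\mathbb E|Z|+w)\le\tau/2$. Since $\alpha+\tau/2<1/2$, we get $|M-\mu|<1/h_0$.

**Step 2.** For $u=lh_j/Q$, put
$$\phi(u)=\mathbb Ee^{\mathrm iuZ},\qquad\widetilde\phi(u)=\frac1m\sum_ke^{\mathrm iu(z_k-\mu)}.$$
We have $|\phi(u)-1|\le u\mathbb E|Z|\le\tau/4$. Each corrupted summand changes by at most 2, so (8) gives
$$|\widetilde\phi(u)-\phi(u)|\le2\alpha+2uw\le1-3\tau/2.$$
Thus both numbers lie in the half-plane $\{\operatorname{Re}\ge\tau\}$, on which $\operatorname{Arg}$ is $\tau^{-1}$-Lipschitz. Therefore
$$|\operatorname{Arg}\widetilde\phi(u)-\operatorname{Arg}\phi(u)|\le2(\alpha+uw)/\tau.\tag{10}$$

The average inside (4) equals $e^{\mathrm iu(\mu-M)}\widetilde\phi(u)$. By Step 1, $|u(\mu-M)|+|\operatorname{Arg}\widetilde\phi(u)|<1+\pi/2<\pi$. Its principal argument is therefore $u(\mu-M)+\operatorname{Arg}\widetilde\phi(u)$. The first equation of (3) makes $M$ cancel:
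$$\widetilde\mu_j-\mu=\frac1{h_j}\sum_l\beta_l\operatorname{Arg}\widetilde\phi(lh_j/Q).$$
Since $h_j\le\sqrt n/\nu$, Lemma 1 and (10) yield
$$|\widetilde\mu_j-\mu|\le\Gamma_j+b_j,\qquad\Gamma_j:=C(w+\alpha/h_j).\tag{11}$$

**Step 3.** The sequence $\Gamma_j$ is nondecreasing, and $b_{j+1}\le b_j/2$. We show by induction that $|\mu_j-\mu|\le\Gamma_j+b_j$. This is (11) whenever $\mu_j=\widetilde\mu_j$, and in particular for $j=0$. If instead $\mu_{j+1}=\mu_j+b_j<\widetilde\mu_{j+1}$, then
$$\mu-\Gamma_j\le\mu_{j+1}\le\mu+\Gamma_{j+1}+b_{j+1}.$$
The remaining case is symmetric. Adding the later moves gives, for every $j\le J$,
$$|\mu_J-\mu|\le\Gamma_j+b_j+\sum_{i=j}^{J-1}b_i\le\Gamma_j+3b_j.$$

**Step 4.** Put $h^*=(n/\nu)(\alpha/n)^{1/q}$. Let $j$ be the first index with $h_j\le h^*$, or $j=J$ if there is none. Then
$$\min\{h_0,h^*/2\}\le h_j\le\max\{h^*,h_J\}.$$
The left inequality gives $\alpha/h_j\le C(\omega+\nu B_q)$. The right one gives $b_j\le C_q\nu(\alpha/n)^{1-1/q}+b_J$. Finally, $h_J\nu/n\le1/(m\sqrt n)$, so $b_J\le C_q\nu/\sqrt N$. ∎

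**Proof of Proposition 3.** Fix $t$ and $v\in\mathcal V_r$. Define, from the uncorrupted data,
$$Z_k(\theta)=\langle\nabla\widehat L_k(\theta)-g(\theta),v\rangle.$$
This is an average of $n$ centered i.i.d. variables. The function $\psi_a$ is 1-Lipschitz. So for $\theta\in\Theta(D_t)$, Lemma 3 and (A3) bound the $L_q$ norm of each summand by $2(\sigma+2qK^2D_t)$. This is at most $\nu_t$ if $C_1$ is large.

The process $m^{-1}\sum_kZ_k(\theta)$ is an average over all $N$ observations. For $f\in\mathcal F_{\nu_t,\omega_t}$ and $p=C\Lambda_r$, (F2) and Lemma 2 give
$$\Big\|\sup_{\theta\in\Theta(D_t)}\Big|\frac1m\sum_kf(Z_k(\theta))-\mathbb Ef(Z_1(\theta))\Big|\Big\|_{L_p}\le C\Big(\sigma\zeta_r+\frac{\zeta_r^2}{a}+D_t\zeta_s\Big).$$
By Lemma 3, $\zeta_r^2/a\le\sigma\zeta_r$. There are at most $CT(5ed/r)^r\log(em)$ triples $(t,v,f)$. By (F3), for $C_1$ large, all these suprema are at most $w_t$ with probability at least $1-\delta/2$.

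On this event, (8) holds with $e_k=Z_k(\theta)$ for every $\theta\in\Theta(D_t)$ at once. Proposition 2 therefore applies at $\theta=\widehat\theta_t$, with $\mu=\langle g(\widehat\theta_t),v\rangle$, for every $v$.

Let $\Delta$ be the resulting error bound. The objective in Step 2 of Algorithm 1 is at most $\Delta$ at $g(\widehat\theta_t)$, and hence also at $\widehat g_t$. By (5), $\|\widehat g_t-g(\widehat\theta_t)\|_{(r)}\le4\Delta$. ∎

**Proof of Theorem 1.** Take $C_0=2C_1$ and $D_t=R_t+A\sigma\mathcal E$. The constant $A$ is chosen below, and $c$ is then taken so small that $AK\sqrt q\,\chi\le1$. The radii $D_t$ depend on $\alpha$ but appear only in the analysis.

Since $a\sigma\le K\sqrt q$ by Lemma 3, we have $D_t\le2/a$. Also $D_t\le R_t+\sigma$, which gives the first part of (9). For the second part, note that
$$A\mathcal E\zeta_s=A\sqrt{s/r}\,\zeta_s(\zeta_r+B_q)\le\zeta_r+B_q.$$
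Hence $w_t\le\omega_t+C_1\sigma B_q\le\omega_t+\nu_t/\sqrt n$.

Recall from Lemma 3 that $\|g(\theta^\star)\|_2\le\sigma\zeta_r$. On the event of Proposition 3, whenever $\widehat\theta_t\in\Theta(D_t)$, we obtain
$$\|\widehat g_t-g(\widehat\theta_t)\|_{(s)}+\|g(\theta^\star)\|_2\le C(\sigma\mathcal E+\chi R_t),\tag{12}$$
with $C$ independent of $A$. Proposition 1 then gives
$$d_{t+1}\le(1-\kappa)D_t+C_2(\sigma\mathcal E+\chi R_t).$$
Choose $A=C_2/\kappa$, and require also $c\le\kappa/(2C_2)$. The right-hand side is then at most $D_{t+1}$. Since $\widehat\theta_0\in\Theta(D_0)$, induction gives $d_T\le D_T$, which is (7). The $\ell_1$ bound follows from $\|\widehat\theta_T-\theta^\star\|_0\le Cs$. ∎

**Proof of Theorem 2.** Use $D_t=R_t+A\sigma\mathcal E$ again, with a new constant $A$. Since $\chi\le2\bar\chi$, the derivation of (12) remains valid for small $c$. Put
$$U(\theta)=\nabla\widehat L_1(\theta)-\nabla\widehat L_1(\theta^\star)-g(\theta)+g(\theta^\star).$$
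Apply the second bound of Lemma 2 with $n'=n$ and $p=C\Lambda_s$, and take a union bound over $t<T$ and $v\in\mathcal V_s$. With probability at least $1-\delta/2$,
$$\sup_{\theta\in\Theta(D_t)}\|U(\theta)\|_{(s)}\le C\bar\chi D_t\qquad\text{for all }t<T.$$

Suppose that $\widehat\theta_t\in\Theta(D_t)$. The vector used in inner step $i$ differs from $g(\vartheta_i)$ by $\widehat g_t-g(\widehat\theta_t)+U(\vartheta_i)-U(\widehat\theta_t)$. As long as $\vartheta_i\in\Theta(D_t)$, Proposition 1 and (12) give
$$\|\vartheta_{i+1}-\theta^\star\|_2\le(1-\kappa)\|\vartheta_i-\theta^\star\|_2+F_t,\qquad F_t:=C_3(\sigma\mathcal E+\bar\chi D_t),$$
with $C_3$ independent of $A$.

Set $C_4=1+C_3/\kappa$, $A=2C_4$ and $\rho=C_4\bar\chi$. For small $c$ we have $\rho\le1/2$, and
$$\bar\chi D_t+F_t/\kappa\le C_4\sigma\mathcal E+\rho D_t\le D_{t+1}\le D_t.$$
In particular $F_t\le\kappa D_t$, so all inner iterates stay in $\Theta(D_t)$. Since $(1-\kappa)^I\le1/n\le\bar\chi$, we get $d_{t+1}\le\bar\chi D_t+F_t/\kappa\le D_{t+1}$. Induction on $t$ finishes the proof. ∎

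**Proof of Theorem 3.** It suffices to prove the bound for each of the three terms separately. In Steps 1–3 we may assume $\alpha>0$.

**Step 1.** We use the mixture argument of Chen et al. (2018), applied to whole machines as in Yin et al. (2018). Suppose that $P_0,P_1\in\mathcal P$ have parameters at distance $\Delta>0$, and that
$$\gamma:=\operatorname{TV}(P_0^{\otimes n},P_1^{\otimes n})\le\alpha/8.$$
Let $G_i=(P_{1-i}^{\otimes n}-P_i^{\otimes n})_+/\gamma$. The mixture $(P_i^{\otimes n}+\gamma G_i)/(1+\gamma)$ is the same for $i=0$ and $i=1$.

Under $P_i$, select each machine $k\ge2$ independently with probability $\gamma/(1+\gamma)$. A selected machine runs the protocol on a false sample drawn from $G_i$. Cancel the attack if more than $\alpha m$ machines are selected. By Markov's inequality, this has probability at most $1/8$.

The two laws of all the samples used are then within total variation $1/8+1/8+\gamma<1/2$, where $\gamma$ accounts for machine 1. Under one of the two models, the error is therefore at least $\Delta/2$ with probability at least $1/4$.

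**Step 2.** Independent $\mathcal N(0,\sigma^2/q)$ noise satisfies the moment condition of $\mathcal P$. For two such models,
$$\operatorname{KL}(P_\theta,P_{\theta'})\le qK^2\|\theta-\theta'\|_2^2/\sigma^2.\tag{13}$$
Take the parameters $0$ and $(\Delta,0,\dots,0)$. By Pinsker's inequality, Step 1 applies with $\Delta=c\sigma\alpha/\sqrt n$.

**Step 3.** Under $P_0$ let $y=0$. Let $x_1$ be the first coordinate of $x$, and put
$$\pi(x)=\min\big\{1,(2\Delta|x_1|/\sigma)^{q/(q-1)}\big\}.$$
Under $P_1$, given $x$, let $y=\Delta x_1/\pi(x)$ with probability $\pi(x)$, and $y=0$ otherwise. Then $\mathbb E[y\mid x]=\Delta x_1$.

If $\pi(x)\in\{0,1\}$, the noise vanishes. Otherwise $\mathbb E[|y|^q\mid x]=(\sigma/2)^q$, so $\mathbb E[|\varepsilon|^q\mid x]\le\sigma^q$. Since $q/(q-1)<2$,
$$\gamma\le n\,\mathbb E\pi(x)\le n\big(2\sqrt2K\Delta/\sigma\big)^{q/(q-1)}.$$
Step 1 thus applies with $\Delta=c\sigma(\alpha/n)^{1-1/q}$.

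**Step 4.** The first term is the classical bound for Gaussian noise and no attack. If $s\log(ed/s)$ is below an absolute constant, use (13) with two parameters at distance $c\sigma/\sqrt N$.

Otherwise put $s'=\min\{s,\lfloor d/8\rfloor\}$. There is a set of binary vectors of weight $s'$, with pairwise Hamming distances at least $s'/2$, whose log-cardinality is at least $(s'/8)\log(1+d/(2s'))$ (Rigollet and Hütter, 2023, Lemma 4.14). This quantity is of order $s\log(ed/s)$. Rescale these vectors to have norm $c\sigma\sqrt{s\log(ed/s)/N}\le\sigma$. For small $c$, (13) and Fano's inequality give the claim. ∎

### B.2 Proof for SVM

**Proof of Theorem 4.** Consider the half-spaces $\{u:\langle u,\theta\rangle<1\}$ with $\|\theta\|_0\le\bar s$. They form a union of at most $(ed/\bar s)^{\bar s}$ classes, each of VC dimension at most $\bar s+1$. By Sauer's lemma, the union has VC dimension $V\le Cs\log(ed/s)$. Under any probability measure, its $L_2$ covering number at radius $\epsilon\in(0,1)$ is at most $(2/\epsilon)^{CV}$ (Vershynin, 2018, Theorem 8.3.18).

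Fix a unit vector $v$, define $Z_k(\theta)$ as before, and put $W^2=N^{-1}\sum_{i\le N}\langle x_i,v\rangle^2$. Symmetrize $m^{-1}\sum_kZ_k(\theta)$ over the $N$ observations and condition on the data. The resulting process is sub-Gaussian with respect to $W/\sqrt N$ times the $L_2$ distance between the indicators. Here the underlying measure gives $y_ix_i$ mass proportional to $\langle x_i,v\rangle^2$.

Chaining with (F3) and the covering bound shows that the conditional $L_p$ norm of the supremum is at most $CW\sqrt{(V+p)/N}$. For $p=C\Lambda_s\le CN$, (F1) gives $\|W\|_{L_p}\le C$. Hence
$$\Big\|\sup_{\|\theta\|_0\le\bar s}\Big|\frac1m\sum_kZ_k(\theta)\Big|\Big\|_{L_p}\le C\zeta_s.$$

The centered summands have $L_q$ norm at most $2K\sqrt q$. For $C_0$ large, the proof of Proposition 3 therefore applies with $w_t=C\zeta_s\le\omega_t$. With probability at least $1-\delta$, it gives $\|\widehat g_t-g(\widehat\theta_t)\|_{(s)}\le C(\zeta_s+B_q)$ for all $t<T$.

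By (B2), $g(\theta^\star)=0$, and the eigenvalues of $\eta\nabla g$ lie in $[2\kappa,1]$ on the ball of radius $2R$. The proof of Proposition 1 gives
$$d_{t+1}\le(1-\kappa)d_t+C(\zeta_s+B_q)\qquad\text{whenever }d_t\le2R.$$
For small $c$, induction yields $d_t\le(1-\kappa)^tR+C(\zeta_s+B_q)/\kappa\le2R$ for all $t\le T$. ∎

### B.3 Technical Lemmas

The first lemma replaces the Berry–Esseen bound in the usual analysis of the median.

**Lemma 1.** *Let $Z$ be as in Proposition 2, and let $\phi(u)=\mathbb Ee^{\mathrm iuZ}$. There is $C_q$, depending only on $q$, such that for $0<h\le\sqrt n/\nu$,*
$$\Big|\frac1h\sum_{l=1}^Q\beta_l\operatorname{Arg}\phi(lh/Q)\Big|\le C_q\,\nu\,(h\nu/n)^{q-1}.$$

**Proof.** Put $\varphi(t)=\mathbb Ee^{\mathrm it\xi/\nu}$. For $|t|\le1$ we have $|\varphi(t)-1|\le t^2/2$, so the principal logarithm satisfies $|\log\varphi(t)|\le t^2$. For $0<u\le h$,
$$\phi(u)=\exp\{n\log\varphi(u\nu/n)\},$$
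and the exponent has modulus at most 1. Hence $\operatorname{Arg}\phi(u)=n\operatorname{Im}\log\varphi(u\nu/n)$.

Let $p=\lceil q\rceil-1$, so that $p<q\le p+1$. For real $z$, we have $|e^{\mathrm iz}-\sum_{j\le p}(\mathrm iz)^j/j!|\le2|z|^q$. Consequently,
$$\varphi(t)=1+\sum_{j=2}^p\frac{\mathbb E(\xi/\nu)^j}{j!}(\mathrm it)^j+O(|t|^q),$$
and the moments in this sum lie in $[-1,1]$. Substitute this into the Taylor expansion of $\log(1+z)$ of order $p$, whose remainder is $O(|z|^{p+1})$ on $|z|\le1/2$. Absorbing the monomials of degree above $p$ into the error gives
$$\log\varphi(t)=\sum_{j=2}^p\gamma_j(\mathrm it)^j+O(|t|^q),\qquad|t|\le1.$$
The $\gamma_j$ are real, and the implied constant depends only on $q$.

The imaginary part of the polynomial contains only odd powers $j$ with $3\le j\le2Q-1$. By (3), these cancel in the weighted sum over $t=(l/Q)h\nu/n$. What remains is at most $C_q\,n(h\nu/n)^q/h$. ∎

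**Lemma 2.** *Let Assumption A hold and let $v$ be a unit vector. Let $X_\theta$ be the centered average of $\psi_a(y-\langle x,\theta\rangle)\langle x,v\rangle$ over $n'$ independent observations. For $p\ge2$ and $p'=p+s\log(ed/s)$,*
$$\|X_{\theta^\star}\|_{L_p}\le C\Big(\sigma\sqrt{\frac p{n'}}+\frac p{an'}\Big),\qquad\Big\|\sup_{\theta\in\Theta(D)}|X_\theta-X_{\theta^\star}|\Big\|_{L_p}\le CD\Big(\sqrt{\frac{p'}{n'}}+\frac{p'}{n'}\Big).$$

**Proof.** Let $W=\psi_a(\varepsilon)\langle x,v\rangle$. By Lemma 3, $\|W\|_{L_q}\le\sigma$. For $j\ge3$, we have $|W|^j\le W^2(|\langle x,v\rangle|/a)^{j-2}$. Hölder's inequality with exponents $q/2$ and $q/(q-2)$ gives
$$\mathbb E|W|^j\le\sigma^2\Big(\frac Ka\sqrt{\frac{q(j-2)}{q-2}}\Big)^{j-2}\le\frac{j!}2\,\sigma^2(C/a)^{j-2}.$$
The first bound now follows from (F1).

Before centering, a summand of $X_\theta-X_{\theta'}$ is at most $|\langle x,\theta-\theta'\rangle\langle x,v\rangle|$ in absolute value. Its $L_j$ norm is thus at most $2jK^2\|\theta-\theta'\|_2$. By (F1),
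$$\|X_\theta-X_{\theta'}\|_{L_p}\le C\|\theta-\theta'\|_2\big(\sqrt{p/n'}+p/n'\big).$$
The set $\Theta(D)$ is a union of at most $(ed/\bar s)^{\bar s}$ balls of dimension $\bar s$ and radius at most $D$. For $j\ge1$, it therefore has a $2^{-j}D$-net of log-cardinality at most $Cjs\log(ed/s)$. Use $\{\theta^\star\}$ at level 0 and chain through these nets. By (F3) and the continuity of $\theta\mapsto X_\theta$, the supremum has $L_p$ norm at most
$$C\sum_{j\ge1}2^{-j}D\big(\sqrt{jp'/n'}+jp'/n'\big).$$
This proves the second bound. ∎

**Lemma 3.** *Let Assumption A hold with $\zeta_r\le1$. For every unit vector $v$,*
$$\zeta_r\le a\sigma\le K\sqrt q,\qquad\|\psi_a(\varepsilon)\langle x,v\rangle\|_{L_q}\le\sigma,\qquad\|g(\theta^\star)\|_2\le\sigma\zeta_r.$$
*Moreover, there is $\kappa\in(0,1/2]$, depending only on $K$ and $K'$, such that the eigenvalues of $\eta\nabla g(\theta)$ lie in $[2\kappa,1]$ whenever $\|\theta-\theta^\star\|_2\le2/a$.*

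**Proof.** The first two claims follow from the definitions and from $|\psi_a(u)|\le\min\{|u|,1/a\}$. In case (a), $g(\theta^\star)=0$. In case (b), the inequality $|\psi_a(u)-u|\le au^2$ gives
$$|\langle g(\theta^\star),v\rangle|\le a\|\varepsilon\|_{L_2}\|\varepsilon\langle x,v\rangle\|_{L_2}\le a\sigma^2=\sigma\zeta_r.$$

Next, $\nabla g(\theta)=\mathbb E[\psi_a'(y-\langle x,\theta\rangle)xx^\top]$, where $\psi_a'(u)=(1+a^2u^2)^{-3/2}\le1$. By (A3), its eigenvalues are at most $2K^2=1/\eta$.

For the lower bound, we have $\mathbb P(a|\varepsilon|>K')\le1/(128K^8)$. In case (b) this holds with $K'=12K^4$, by Chebyshev's inequality. The same inequality gives $\mathbb P(a|\langle x,\theta-\theta^\star\rangle|>32K^5)\le1/(128K^8)$. Let $\Omega$ be the union of these two events. Then
$$\mathbb E[\langle x,v\rangle^2\mathbf 1_\Omega]\le4K^2\sqrt{\mathbb P(\Omega)}\le1/(2K^2).$$
Restricting the expectation to the complement of $\Omega$ gives
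$$v^\top\nabla g(\theta)v\ge\frac{\{1+(K'+32K^5)^2\}^{-3/2}}{2K^2}.$$
Take $2\kappa$ to be $\eta$ times the right-hand side. ∎
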